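\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\Nr}{\mathsf{N}_{\mathrm{r}}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\Fq}{\mathbb{F}_{\mathsf{q}}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\uv}{\mathbf{u}}
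\newcommand{\zv}{\mathbf{0}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\RS}{RS}

\begin{document}

\title{A Short Proof of the Recursive Source Key Bound for Secure Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure gradient coding, each of $\sK$ datasets is stored on $\sM=\sN-\Nr+\sm$ of $\sN$ servers. A user must recover the sum of the gradients from any $\Nr$ servers, and must learn nothing more from all $\sN$. Zhou, Huang, Wan and Qiu stated a recursive upper bound on the source key size needed at communication cost $\Nr/\sm$. Their argument uses four schemes, each with its own decoding analysis, and one of them uses interference alignment. This paper gives a short, self-contained proof of that bound, for all $\sm\geq1$ and every finite field with at least $2^{\sN}$ elements. Apart from Reed--Solomon codes and direct sums, the proof rests on one elementary lemma on lengthening a linear code. The even and odd cases of the recursion become a single construction. The odd case uses a new data assignment, because the original one cannot attain the stated key size in general.
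\end{abstract}

\section{Introduction}

A secure aggregation protocol reveals the sum of several private inputs and nothing else about them~\cite{bonawitz}. To obtain this guarantee in the information-theoretic sense, the parties mask their messages with correlated keys. These keys have to be generated and delivered, so one wants their total entropy to be small.

We study this question for gradient coding, which Tandon \emph{et al.}~\cite{tandon} introduced to protect a distributed sum against stragglers. If each dataset is stored on $\sM=\sN-\Nr+\sm$ of $\sN$ servers and any $\Nr$ answers must suffice, the least communication cost of a linear scheme is $\Nr/\sm$~\cite{ye}. Polynomial codes attain this cost for every such data assignment~\cite{jahani}.

Wan, Sun, Ji and Caire~\cite{wan} added the security constraint and showed that it costs no extra communication. The key size, however, depends on the assignment, and for $\sm=1$ they reduced it with a recursive family of assignments. Zhou, Huang, Wan and Qiu~\cite[Theorem~3]{zhou} stated the extension to all $\sm\geq1$, which is the theorem proved here. Their argument builds four schemes and checks each one by counting the independent answers that arrive from each group of servers. The scheme for odd $\sM$ also calls for interference alignment. We know of no other proof for $\sm>1$; the later work~\cite{you} concerns a different model, with uncoded groupwise keys.

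Our tools come from coding theory. Gradient codes have been built from codes of large minimum distance in~\cite{raviv,kadhe,wullner}. We use the weaker notion of distance relative to a subcode, which is standard in linear ramp secret sharing~\cite{chen,geil}. Our lengthening lemma is a relative, large-field form of Construction~X of Sloane, Reddy and Chen~\cite{sloane}. Its proof uses the known idea of appending a coordinate that is nonzero on all minimum-weight words; see, e.g.,~\cite{kohnert}.

\paragraph*{Main Contributions}
The bound is due to~\cite{zhou}, and all our assignments except the one for odd $\sM$ are those of~\cite{wan,zhou}. We contribute the following.
\begin{itemize}
\item We prove the bound for every field size $\sq\geq2^{\sN}$. One lemma (Lemma~\ref{lem:length}) replaces the decoding analyses of Schemes~2--4 of~\cite{zhou}. We need no interference alignment and no case analysis of straggler patterns.
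\item We obtain the even and odd cases from one construction. This also repairs the odd case: the assignment in~\cite[Example~1]{zhou} cannot give the key size claimed for it (Remark~\ref{rem:odd}).
\end{itemize}

\paragraph*{Notation Convention}
System parameters are set in sans-serif. We write $[n]=\{1,\ldots,n\}$ and $[a:b]=\{a,\ldots,b\}$. The Hamming weight of a vector $\cv$ is $\wt(\cv)$, and $\cv$ is \emph{supported on} $\Sc$ if it vanishes outside $\Sc$. Entropies are taken to base $\sq$.

\section{System Model}

We use the $(\sK,\sN,\Nr,\sm)$ model of~\cite{zhou}, with $1\leq\sm\leq\Nr\leq\sN$. Put $\sM=\sN-\Nr+\sm$, so that $\sm\leq\sM\leq\sN$. The datasets $D_1,\ldots,D_{\sK}$ have independent uniform gradients $g_1,\ldots,g_{\sK}\in\Fq^{\sL}$, where $\sm$ divides $\sL$. Server $n$ holds a key $Q_n$. The keys are jointly independent of the data, and the \emph{source key size} is
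\[
\eta=H(Q_1,\ldots,Q_{\sN})/\sL .
\]

{\it Data assignment phase.}
Every dataset is placed on exactly $\sM$ servers. We also require that no server hold more than $\sM\lceil\sK/\sN\rceil$ datasets. When $\sN$ divides $\sK$, this forces the equal load $\sK\sM/\sN$ of the schemes in~\cite{zhou}.

{\it Computing phase.}
Server $n$ sends a message $X_n\in\Fq^{\mathsf{T}_n}$, which is a function of $Q_n$ and of the gradients of its own datasets. We write $X_{\Jc}=(X_n:n\in\Jc)$.

{\it Decoding phase.}
For every set $\Jc$ of $\Nr$ servers, $X_{\Jc}$ must determine $g=g_1+\cdots+g_{\sK}$. The \emph{communication cost} is the maximum of $\sum_{n\in\Jc}\mathsf{T}_n/\sL$ over these sets. Security means that
\begin{equation}
I(g_1,\ldots,g_{\sK};X_{[\sN]}\mid g)=0. \label{eq:security}
\end{equation}

Our schemes are linear and have $\mathsf{T}_n=\sL/\sm$ for all $n$. Their cost is therefore $\Nr/\sm$, the optimum for linear schemes~\cite{ye,wan}.

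\section{Main Results}

We begin with the converse of~\cite[Theorem~2]{zhou}, which we need only for Remark~\ref{rem:odd}. Appendix~\ref{app:converse} gives a short proof that does not assume linearity.

\begin{thm}
\label{thm:converse}
Fix an assignment. Let $s_1,\ldots,s_\ell$ be distinct servers such that each $s_i$ holds a dataset held by at most $\sm-1$ of $s_1,\ldots,s_{i-1}$. Then every secure scheme with $\mathsf{T}_n=\sL/\sm$ for all $n$ has $\eta\geq\ell/\sm-1$.
\end{thm}

The main theorem is the achievability result of~\cite[Theorem~3]{zhou}, with an explicit field size.

\begin{thm}
\label{thm:main}
Let $\sq\geq2^{\sN}$ be a prime power. The $(\sK,\sN,\Nr,\sm)$ problem has a secure linear scheme with communication cost $\Nr/\sm$ and source key size $\eta=h(\sN,\sM)/\sm-1$, where $h$ is defined as follows.
\begin{itemize}
\item If $\sN>2\sM$, then with $j=\lfloor\sN/\sM\rfloor-1$,
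\begin{equation}
h(\sN,\sM)=h(\sN-j\sM,\sM)+j\sm. \label{eq:sum}
\end{equation}
\item If $1.5\sM\leq\sN<2\sM$ and $\sM\geq2\sm$ is even, then
\begin{equation}
h(\sN,\sM)=h(\sN-\sM,\sM/2)+\sm. \label{eq:even}
\end{equation}
\item If $1.5\sM\leq\sN<2\sM$ and $\sM\geq2\sm+1$ is odd, then
\begin{equation}
h(\sN,\sM)=\sN-\frac{3\sM-1}{2}+2\sm. \label{eq:odd}
\end{equation}
\item If $\sM<\sN<1.5\sM$ and $\sM\geq2\sm$, then
\begin{equation}
h(\sN,\sM)=h(\sM,2\sM-\sN). \label{eq:dense}
\end{equation}
\item In the remaining cases,
\begin{equation}
h(\sN,\sM)=
\begin{cases}
\sm\sN/\sM & \text{if $\sM$ divides $\sN$},\\
\sN-\sM+\sm & \text{otherwise}.
\end{cases}
\label{eq:base}
\end{equation}
\end{itemize}
\end{thm}

\begin{rem}[Terminal values]
The text of~\cite[Theorem~3]{zhou} lists \eqref{eq:sum}--\eqref{eq:dense} and leaves their combination to a flow diagram. We work from the text, and take for~\eqref{eq:base} the fractional repetition and cyclic values of~\cite[Remark~1]{zhou}. Each rule is proved as a construction in its own right, and the cyclic value $\sN-\sM+\sm$ is achievable for every pair. The proof therefore also covers stopping the recursion at any earlier point.
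\end{rem}

\begin{rem}[The odd case needs a new assignment]
\label{rem:odd}
For $\sK=\sN=12$, $\sM=7$ and $\sm=2$, rule~\eqref{eq:odd} gives $\eta=2$. The assignment used for these parameters in~\cite[Example~1]{zhou} includes the following servers.
\begin{center}
\begin{tabular}{ccc}
\toprule
server & indices of its datasets & witness\\
\midrule
$1$ & $[7]$ & $D_1$\\
$2$ & $[7]$ & $D_1$\\
$8$ & $[4:10]$ & $D_8$\\
$3$ & $[3]\cup[8:11]$ & $D_8$\\
$9$ & $[4:7]\cup[9:11]$ & $D_{11}$\\
$4$ & $[3]\cup[9:12]$ & $D_{12}$\\
$10$ & $[4:7]\cup[10:12]$ & $D_{12}$\\
\bottomrule
\end{tabular}
\end{center}
Each witness is held by the server in its row and by at most one server above it. By Theorem~\ref{thm:converse}, every secure scheme with this assignment and messages of length $\sL/2$ has $\eta\geq5/2$. Example~\ref{ex:new} attains $\eta=2$ with another assignment.
\end{rem}

\section{Achievable Schemes for Theorem~\ref{thm:main}}

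Fix $\sm$ and $\sq\geq2^{\sN}$. All codes below have length at most $\sN$. A \emph{labelled code} is a subspace $\Cc\subseteq\Fq^n$ with a linear map $\pi:\Cc\to\Fq^{\sm}$. We call $\pi(\cv)$ the \emph{label} of the word $\cv$. The \emph{distance} of a subspace $\Uc\subseteq\Cc$ is
\[
d(\Uc)=\min\{\wt(\cv):\cv\in\Uc,\ \pi(\cv)\neq\zv\},
\]
where $\min\emptyset=\infty$. A set of coordinates is \emph{full} if every vector in $\Fq^{\sm}$ is the label of a word supported on that set.

\begin{defn}
For $\sm\leq t\leq n$, an \emph{$(n,t)$-code} is a labelled code $\Cc\subseteq\Fq^n$ with $d(\Cc)>t-\sm$, together with a list $\Sc_1,\ldots,\Sc_n$ of full sets of size $t$ that covers each coordinate exactly $t$ times. The list may contain repetitions.
\end{defn}

Since $\Sc_i$ is full, $\pi$ has a linear right inverse $\sigma_i:\Fq^{\sm}\to\Cc$ whose values are supported on $\Sc_i$. The first lemma restates the masking step of~\cite{wan} in this language.

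\begin{lem}
\label{lem:scheme}
An $(\sN,\sM)$-code of dimension $\lambda$ gives a secure linear scheme with cost $\Nr/\sm$ and $\eta=\lambda/\sm-1$.
\end{lem}

\begin{proof}
Read the subscripts of $\Sc_k$ and $\sigma_k$ modulo $\sN$, and place $D_k$ on the servers in $\Sc_k$. Each server gets at most $\sM\lceil\sK/\sN\rceil$ datasets. We may take $\sL=\sm$, since longer gradients can be treated block by block with independent keys. Draw $Q=(Q_1,\ldots,Q_{\sN})$ uniformly from $\ker\pi$, which has dimension $\lambda-\sm$. Server $n$ can compute the $n$th coordinate of
\[
X=\sigma_1(g_1)+\cdots+\sigma_{\sK}(g_{\sK})+Q,
\]
and sends it. Given all the gradients, $X$ is uniform on $\pi^{-1}(g)$, which proves~\eqref{eq:security}. Words with different labels differ in more than $\sM-\sm=\sN-\Nr$ places, so any $\Nr$ coordinates of $X$ determine its label $g$.
\end{proof}

It remains to construct an $(\sN,\sM)$-code of dimension $h(\sN,\sM)$. We use induction on $\sN$: each of \eqref{eq:sum}, \eqref{eq:even} and~\eqref{eq:dense} calls a pair $(n,t)$ with $\sm\leq t\leq n<\sN$. The following lemma is the main tool.

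\begin{lem}[Lengthening]
\label{lem:length}
Let $\Uc$ be a subspace of a labelled code $\Cc$, and let $e,b\geq0$ be integers with $d(\Cc)>e$ and $d(\Uc)>e+b$. Then there is a linear map $\phi:\Cc\to\Fq^b$, vanishing on $\Uc$, such that the code $\{(\cv,\phi(\cv)):\cv\in\Cc\}$, labelled by $\pi(\cv)$, has distance greater than $e+b$.
\end{lem}

\begin{proof}
It suffices to treat $b=1$ and repeat, since appending zeros does not change $d(\Uc)$. Call a word \emph{critical} if it has weight $e+1$ and a nonzero label. No critical word lies in $\Uc$. We need a linear functional on $\Cc/\Uc$ that is nonzero on all critical words.

Two critical words with the same support are proportional. Otherwise, take the reduced echelon basis of their span. Each of its two vectors vanishes at the pivot of the other, so it has weight at most $e$, and hence label zero. Then $\pi$ vanishes on the whole span, a contradiction.

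Thus the critical words lie on fewer than $2^{\sN}\leq\sq$ lines, one for each support that occurs. A uniformly random functional on $\Cc/\Uc$ vanishes on any one of these lines with probability $1/\sq$. So some functional vanishes on none of them.
\end{proof}

\subsection{Polynomial Codes and Direct Sums for~\eqref{eq:sum} and~\eqref{eq:base}}

We start from the usual polynomial code; compare~\cite{ye,jahani}. Fix distinct elements $\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_{\sm}$ of $\Fq$, which is possible because $\sq\geq2\sN$. For $\sm\leq t\leq n$, let
\[
\RS(n,t)=\{(f(\alpha_1),\ldots,f(\alpha_n)):\deg f<n-t+\sm\},
\]
with label $(f(\beta_1),\ldots,f(\beta_{\sm}))$. A nonzero $f$ has fewer than $n-t+\sm$ roots. Hence the label is well defined, the dimension is $n-t+\sm$, and the distance exceeds $t-\sm$. Every $t$-set $\Sc$ is full: take $f(x)=p(x)\prod_{i\notin\Sc}(x-\alpha_i)$, and choose $p$ of degree less than $\sm$ by interpolation at $\beta_1,\ldots,\beta_{\sm}$. With the $n$ cyclic intervals of length $t$ as its list, $\RS(n,t)$ is an $(n,t)$-code. This gives the second line of~\eqref{eq:base}.

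Next, take the direct sum of an $(n_1,t)$-code and an $(n_2,t)$-code. Label each word by the sum of the labels of its two parts, and concatenate the lists. A word with a nonzero label has a part with a nonzero label, so this is an $(n_1+n_2,t)$-code. Adding copies of $\RS(\sM,\sM)$, which has dimension $\sm$, gives~\eqref{eq:sum} and the first line of~\eqref{eq:base}.

\subsection{One Construction for~\eqref{eq:even} and~\eqref{eq:odd}}

\begin{lem}
\label{lem:three}
Let $\Cc$ be an $(r,a)$-code and let $\Cc'\subseteq\Cc$ be an $(r,b)$-code with the same labelling $\pi$. If $\sM=a+b\geq r$, there is an $(r+\sM,\sM)$-code of dimension $\dim\Cc+\sm$.
\end{lem}

\begin{proof}
We lengthen twice. First apply Lemma~\ref{lem:length} to $\Cc'$ and its subspace $\Cc'\cap\ker\pi$, whose distance is infinite, to append $a$ coordinates. These depend only on the label. So there is a linear map $\rho:\Fq^{\sm}\to\Fq^a$ such that
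\begin{equation}
\wt(\cv)+\wt(\rho(\pi(\cv)))>\sM-\sm \label{eq:rho}
\end{equation}
for all $\cv\in\Cc'$ with $\pi(\cv)\neq\zv$. Every $\uv\neq\zv$ labels a word of $\Cc'$ of weight at most $b$, so $\wt(\rho(\uv))>a-\sm\geq0$. In particular, $\rho$ is injective.

Now fix $\theta\in\Fq\setminus\{0,1\}$ and put
\begin{align*}
\Ec&=\{(\cv,\rho(\uv)):\cv\in\Cc,\ \uv\in\Fq^{\sm}\},\\
\Uc&=\{(\cv,\rho(\pi(\cv))):\cv\in\Cc'\}\subseteq\Ec,
\end{align*}
where $(\cv,\rho(\uv))$ has label $\pi(\cv)-\theta\uv$. If this label is nonzero, then $\pi(\cv)\neq\zv$ or $\uv\neq\zv$, so $d(\Ec)>a-\sm$. By~\eqref{eq:rho}, $d(\Uc)>\sM-\sm$. Lemma~\ref{lem:length} appends $b$ coordinates that vanish on $\Uc$. The result has dimension $\dim\Cc+\sm$ and distance greater than $\sM-\sm$.

Call the three blocks of coordinates $\Gc$, $\Ac$ and $\Bc$; their sizes are $r$, $a$ and $b$. Let $\Sc_i$ and $\Tc_i$, $i\in[r]$, be the lists of $\Cc$ and $\Cc'$. In the table below, $\cv'$ ranges over the words of $\Cc'$ supported on $\Tc_i$, $\cv$ over the words of $\Cc$ supported on $\Sc_i$, and $\uv$ over $\Fq^{\sm}$. A star denotes the appended block.
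\begin{center}
\begin{tabular}{ccc}
\toprule
set & words supported on it & label\\
\midrule
$\Tc_i\cup\Ac$ & $(\cv',\rho(\pi(\cv')),\zv)$ & $(1-\theta)\pi(\cv')$\\
$\Sc_i\cup\Bc$ & $(\cv,\zv,*)$ & $\pi(\cv)$\\
$\Ac\cup\Bc$ & $(\zv,\rho(\uv),*)$ & $-\theta\uv$\\
\bottomrule
\end{tabular}
\end{center}
All these sets have size $\sM$, and the last column shows that they are full. List the $2r$ sets of the first two rows, and $\sM-r$ copies of $\Ac\cup\Bc$. This covers each coordinate of $\Gc$ exactly $b+a=\sM$ times, and every other coordinate exactly $r+(\sM-r)=\sM$ times.
\end{proof}

Suppose that $1.5\sM\leq\sN<2\sM$ and $\sM\geq2\sm$. Put $r=\sN-\sM$, $a=\lfloor\sM/2\rfloor$ and $b=\lceil\sM/2\rceil$, so that $\sm\leq a\leq b\leq r<\sM$. If $\sM$ is even, take for both $\Cc$ and $\Cc'$ the $(r,\sM/2)$-code given by induction. This proves~\eqref{eq:even}. If $\sM$ is odd, take $\Cc=\RS(r,a)\supseteq\Cc'=\RS(r,b)$. The dimension is then $r-a+2\sm=\sN-(3\sM-1)/2+2\sm$, which proves~\eqref{eq:odd}.

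\begin{example}
\label{ex:new}
Let $\sK=\sN=12$, $\sM=7$ and $\sm=2$. The blocks are $\Gc=[5]$, $\Ac=[6:8]$ and $\Bc=[9:12]$. Five datasets go to $\Ac$ and to four cyclically consecutive servers of $\Gc$. Five go to $\Bc$ and to three such servers. The last two go to $\Ac\cup\Bc$. The code $\Ec$ has length $8$, dimension $6$ and distance at least $2$, and the four coordinates of $\Bc$ raise the distance to $6$. Any seven servers therefore suffice, and $\eta=6/2-1=2$.
\end{example}

\subsection{Construction for~\eqref{eq:dense}}

\begin{lem}
\label{lem:dense}
If $\Cc$ is an $(\sM,t)$-code, there is a $(2\sM-t,\sM)$-code of the same dimension.
\end{lem}

\begin{proof}
We first check that any $\sm$ coordinates are linearly independent on $\Cc$. Let $j\in\Jc\subseteq[\sM]$ with $|\Jc|=\sm$. Choose a listed set $\Sc_i\ni j$ and an $\sm$-set $\Jc'$ with $\Jc\cap\Sc_i\subseteq\Jc'\subseteq\Sc_i$. For some $\uv\neq\zv$, the word $\sigma_i(\uv)$ vanishes on the $\sm-1$ coordinates of $\Jc'\setminus\{j\}$. Its weight exceeds $t-\sm$, so it is nonzero on all the rest of $\Sc_i$. Within $\Jc$ it is therefore nonzero exactly at $j$, as required.

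Hence $\ker\pi$ and the subspaces $\{\cv\in\Cc:\cv|_{\Jc}=\zv\}$, $|\Jc|=\sm$, all have codimension $\sm$. There are at most $\binom{\sM}{\sm}+1\leq\sq$ of these subspaces $\Wc$, so they have a common complement $\Uc$. Indeed, starting from $\Uc=\{\zv\}$, adjoin $\sm$ times a vector outside every $\Uc+\Wc$; by counting, at most $\sq$ proper subspaces cannot cover $\Cc$.

Every label occurs in $\Uc$, and a nonzero word of $\Uc$ has fewer than $\sm$ zeros. Thus $d(\Uc)>\sM-\sm$, while $d(\Cc)>t-\sm$. Lemma~\ref{lem:length} appends a block $\Bc$ of $\sM-t$ coordinates that vanish on $\Uc$, and makes the distance greater than $\sM-\sm$. The $\sM$ sets $\Sc_i\cup\Bc$ are full, and $\Uc$ shows that $[\sM]$ is full. List the former once each and the latter $\sM-t$ times. Every listed set has size $\sM$, and every coordinate is covered exactly $\sM$ times.
\end{proof}

If $\sM<\sN<1.5\sM$ and $\sM\geq2\sm$, then $t=2\sM-\sN$ satisfies $\sm<t<\sM$. Applying Lemma~\ref{lem:dense} to the $(\sM,t)$-code given by induction proves~\eqref{eq:dense}. This completes the induction, and Lemma~\ref{lem:scheme} gives Theorem~\ref{thm:main}.\hfill$\square$

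\appendices

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

We follow the outline of~\cite[Appendix~A]{zhou}, with a conditional entropy bound in place of linearity. Fix $i$, and let $D_k$ be a dataset of $s_i$ held by at most $\sm-1$ of $s_1,\ldots,s_{i-1}$. Choose a set $\Jc$ of $\sm$ holders of $D_k$ that contains $s_i$ and these earlier holders. Let $Y$ consist of all the keys and all the gradients except $g_k$.

The messages of the $\sN-\sM$ servers without $D_k$ are functions of $Y$. Together with $\Jc$, these servers number $\Nr$. So $(X_{\Jc},Y)$ determines $g$, and hence $g_k$. Since $g_k$ is independent of $Y$, we get $H(X_{\Jc}\mid Y)\geq\sL$. The messages of $s_1,\ldots,s_{i-1}$ are functions of $(X_{\Jc\setminus\{s_i\}},Y)$, and therefore
\begin{align*}
H(X_{s_i}\mid X_{s_1},\ldots,X_{s_{i-1}})
&\geq H(X_{s_i}\mid X_{\Jc\setminus\{s_i\}},Y)\\
&\geq\sL-(\sm-1)\sL/\sm=\sL/\sm .
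\end{align*}
Summing over $i$ and using~\eqref{eq:security} gives
\begin{align*}
\ell\sL/\sm&\leq H(X_{[\sN]})\leq\sL+H(X_{[\sN]}\mid g)\\
&=\sL+H(X_{[\sN]}\mid g_1,\ldots,g_{\sK})\leq\sL+\eta\sL ,
\end{align*}
which is the claimed bound.\hfill$\square$

\end{document}
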